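# A Sharp Storage Bound for Multiple Recursions for Normal Operators with Spectrum on a Jordan Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of short recursions for conjugate gradient methods usually asks that a recursion work for every starting vector. We determine what is gained if it has to work for only one. Let $A$ be a bounded normal operator. Suppose that the spectral measure of the starting vector has infinite support which lies, up to finitely many points, on a Jordan curve. No smoothness is assumed. We allow any number of coupled recursions with arbitrary scalar coefficients, and one product of $A$ with the newest direction vector per step. We prove that either a bounded number of stored vectors suffices, or at least $n/2-C$ vectors must be stored at every step $n$, where $C$ depends on the measure. Up to finitely many atoms, the first case occurs exactly for measures on lines and circles and for an explicit class of weights on ellipses. The constant $1/2$ is attained on a Cassini oval. The same sharp bound holds for the area measure of a Jordan domain, with discs and ellipses as the only exceptions.

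## 1 Introduction

### 1.1 Motivation

The conjugate gradient method CG$(B,A)$ minimizes the $B$-norm of the error over the Krylov subspaces generated by $A$ and a starting vector $p_0$. Its cost is governed by the cost of producing a $B$-orthogonal basis $p_0,p_1,\dots$ of direction vectors. Faber and Manteuffel [11] determined the matrices for which, for every $p_0$, this basis satisfies

$$p_{i+1}=\beta_iAp_i-\sum_{j=i-\ell}^{i}\sigma_{i,j}p_j .\tag{1}$$

Gragg [14] and Jagels and Reichel [15] showed that coupled recursions also reach unitary and shifted unitary matrices. Barth and Manteuffel [2, 3] then introduced the $(\ell,m)$ recursions

$$p_{i+1}=\sum_{j=i-m}^{i}\beta_{i,j}Ap_j-\sum_{j=i-\ell}^{i}\sigma_{i,j}p_j .\tag{2}$$

Barring breakdown, these exist when the $B$-adjoint of $A$ is a rational function of $A$ up to a term of low rank; see also [4]. Without that term, and with many distinct eigenvalues, the spectrum must lie on a line or a circle ([2, Theorem 4.1], [17]).

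Definition 4.1 of [2] quantifies over all $p_0$, whereas a linear system comes with a single right-hand side. One may therefore hope for short recursions on other curves when $p_0$ is special. Failing that, one may hope for recursions whose storage grows slowly. In this paper we settle both questions on Jordan curves. We work with normal operators, which describe the limit in which the order of the matrix is large compared with the number of steps.

For one starting vector, the direction vectors are the orthogonal polynomials of a measure in the plane, and the form (1) has been studied in that setting. Duren [9] showed that a three-term recursion for a weight on an analytic Jordan curve forces an ellipse or a circle. Putinar and Stylianopoulos [18] and Khavinson and Stylianopoulos [16] obtained corresponding results for area measure on sufficiently regular domains, the latter for any fixed length. Weights on the circle and the disc are treated in [1], and the recent proof of the planar Khavinson–Shapiro conjecture [19] has further consequences for area measure. These results assume that the Hessenberg matrix vanishes far from the diagonal. They do not apply to (2), where its upper triangle can be full. We know of no earlier lower bound of linear order for multiple recursions in this setting.

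Section 2 expresses the least possible storage as a rank. Section 3 finds all measures on an ellipse for which the storage is bounded. This gives examples that satisfy neither (1) nor the sufficient conditions of [2]. Section 4 contains the main result, Theorem 4.2. Apart from these measures and those on lines and circles, with finitely many atoms added, every measure with infinite support on a Jordan curve requires $n/2-C$ stored vectors at step $n$. We then treat area measure, show that the constant $1/2$ is attained, and transfer the bound to sequences of matrices. Section 5 lists some remaining questions.

### 1.2 Notation

Let $A$ be a bounded operator that is normal in the $B$-inner product. By the spectral theorem there is a finite positive measure $\mu$ with compact support such that

$$\langle f(A)p_0,g(A)p_0\rangle_B=\int f\bar g\,d\mu$$

for all polynomials $f,g$. We always assume that the support is infinite, so that the iteration does not terminate. We identify $A$ with multiplication by $z$ in $L^2(\mu)$, and $p_j$ with the orthonormal polynomial of degree $j$.

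| Symbol | Meaning |
|---|---|
| $\mathcal K_n$, $\Pi_n$ | Polynomials of degree less than $n$, and the orthogonal projector onto them. |
| $h_{jk}$ | The Hessenberg entry $\langle Ap_k,p_j\rangle$. |
| $\kappa_n$ | The rank of the block $(h_{jk})_{j<n\le k}$. |
| $\mathbb D$, $\mathbb T$ | The unit disc and the unit circle $w=e^{i\theta}$. |
| $\Gamma$, $\Omega$, $\varphi$ | A Jordan curve, its interior, and a conformal map $\mathbb D\to\Omega$. |
| $H^1$, $H^\infty$ | Hardy spaces on $\mathbb D$. |
| $\mathcal N$ | The field of quotients of $H^\infty$ functions. It contains $H^1$. |
| $P^*$ | For $P\in\mathbb C[X,Y]$, the polynomial $\overline{P(\bar Y,\bar X)}$. |

From now on, an ellipse is nondegenerate and is not a circle. The letter $C$ denotes constants independent of $n$. Besides inner-outer factorization [10] and the basic theory of compact Riemann surfaces [12], we use the following classical facts.

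**(F1)** The map $\varphi$ extends to a homeomorphism of the closures (Carathéodory). Polynomials are uniformly dense in the functions continuous on $\overline\Omega$ and holomorphic in $\Omega$ (Walsh). They are dense in the square integrable holomorphic functions on $\Omega$ (Farrell, Markushevich). See [13].

**(F2)** A measure on $\mathbb T$ that annihilates $w^j$ for all $j\ge0$ equals $h\,d\theta$ with $h\in H^1$ (F. and M. Riesz). A nonzero element of $\mathcal N$ has nonzero boundary values almost everywhere. An $H^\infty$ function divided by an outer function lies in $H^\infty$ if the quotient is essentially bounded on $\mathbb T$ (Smirnov). See [10].

**(F3)** A univalent function on $\mathbb D$ has no singular inner factor [10, Chapter 3]. Hence, for a polynomial $q\ne0$, the inner factor of $q\circ\varphi$ is a finite Blaschke product.

## 2 The storage of a multiple recursion

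### 2.1 Storage and rank

DEFINITION 2.1. *A multiple recursion is a sequence of subspaces $\mathcal S_n$ such that*

$$\mathcal S_0=\mathrm{sp}\{p_0\},\qquad p_n\in\mathcal S_n,\qquad \mathcal S_{n+1}\subset\mathcal S_n+\mathrm{sp}\{Ap_n\}.$$

*Its storage at step $n$ is $\dim\mathcal S_n$.*

Here $\mathcal S_n$ is the span of the vectors held once $p_n$ has been formed. As in [2], the coefficients are only required to exist, and their computation is not charged. The definition includes (1), (2), and Gragg's double recursion.

The next lemma is a version of the principle that minimal state dimensions are ranks of off-diagonal blocks [8]. See [5] for the connection between such ranks and polynomial recursions.

LEMMA 2.1. *Every multiple recursion has $\dim\mathcal S_n\ge\kappa_n+1$, and there is one with equality for all $n$. If the $p_i$ satisfy (2), then $\kappa_n\le\max(\ell,m)$.*

*Proof.* The space $\mathcal R_n=\mathrm{sp}\{\Pi_nAp_k:k\ge n\}$ has dimension $\kappa_n$. In any multiple recursion $\mathcal S_k\subset\mathcal K_{k+1}$. Thus $p_{k+1}\notin\mathcal S_k$, which forces $Ap_k\in\mathcal S_k+\mathrm{sp}\{p_{k+1}\}$. By induction, $\mathcal S_k$ and $Ap_k$ lie in

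$$\mathcal F=\mathcal S_n+\mathrm{sp}\{p_j:j>n\}$$

for all $k\ge n$. Hence $\mathcal R_n\subset\Pi_n\mathcal S_n$, a space of dimension $\dim\mathcal S_n-1$.

For equality, take $\mathcal S_n=\mathcal R_n+\mathrm{sp}\{p_n\}$. Then $\mathcal R_{n+1}\subset\mathcal S_n$ and

$$h_{n+1,n}p_{n+1}=Ap_n-h_{nn}p_n-\Pi_nAp_n,$$

so this is a multiple recursion.

In (2), comparison of degrees gives $\beta_{i,i}\ne0$. For $i\ge n+\max(\ell,m)$, applying $\Pi_n$ expresses $\Pi_nAp_i$ through the $\Pi_nAp_j$ with $n\le j<i$. This proves the last claim. ∎

REMARK 2.1. *Suppose that $A$ may be applied to any one stored vector $v_k\in\mathcal S_k$ in place of $p_k$. Then $\dim\mathcal S_n\ge1+\kappa_n/2$, so our lower bounds lose at most a factor of two. Indeed, $v_k$ must have degree $k$, and as above $v_k,Av_k\in\mathcal F$ for $k\ge n$. With $\mathcal D=\mathcal S_n\cap\mathcal K_n$ we have $\mathcal F=\mathcal D+\mathrm{sp}\{v_k:k\ge n\}$. Therefore $\mathcal R_n\subset\Pi_nA\mathcal F\subset\mathcal D+\Pi_nA\mathcal D$.*

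The numbers $\kappa_n$ do not change under a substitution $z\mapsto\alpha z+\beta$ with $\alpha\neq0$.

### 2.2 Annihilating polynomials

Let $\mathcal U(\mu)$ be the space of polynomials

$$u(X,Y)=Xf(Y)-g(Y)\tag{3}$$

such that $\int u(z,\bar z)q(z)\,d\mu=0$ for every polynomial $q$. For any space $\mathcal U$ of polynomials of the form (3), let $\mathcal U_n$ be its subspace with $\deg f,\deg g<n$.

LEMMA 2.2. *We have $\dim\mathcal U_n(\mu)=n-\kappa_n$. An element of $\mathcal U(\mu)$ with $f=0$ is zero. Adding $k$ atoms to $\mu$ changes each $\kappa_n$ by at most $k$.*

*Proof.* A polynomial $f\in\mathcal K_n$ is orthogonal to $\mathcal R_n$ exactly when $\bar zf\perp p_j$ for all $j\ge n$. This means that $\bar zf-g$ is orthogonal to all polynomials for some $g\in\mathcal K_n$, and then $g=\Pi_n(\bar zf)$. Complex conjugation gives the first two claims.

The elements of $\mathcal U_n$ that vanish at the $k$ atoms are the same for both measures. They form a subspace of codimension at most $k$ in each space. ∎

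The following lemma is the classical fact that only lines and circles have rational Schwarz functions [7]. It also underlies [2, Theorem 4.1].

LEMMA 2.3. *Let $u\ne0$ have the form (3). If $u(z,\bar z)=0$ on an infinite set, then all but finitely many points of that set lie on one line or circle.*

*Proof.* Clearly $f\ne0$. Cancelling the common factors of $f$ and $g$ loses finitely many points and makes $u$ irreducible. The irreducible polynomials $u$ and $u^*$ have infinitely many common zeros, so they are proportional. After scaling, $u(z,\bar z)=a|z|^2+bz+\bar b\bar z+c$ with $a,c$ real. ∎

Suppose that $\mu$ is carried by a line or circle with equation $P(z,\bar z)=0$. Then $\mathcal U_n(\mu)$ contains $Y^jP$ for $0\le j\le n-2$, and so $\kappa_n\le1$. These are the cases of Lanczos and Gragg.

## 3 Ellipses

### 3.1 The measures with bounded storage

After a substitution $z\mapsto\alpha z+\beta$, any ellipse has the form

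$$z=w+c/w,\qquad w\in\mathbb T,\qquad 0<c<1.\tag{4}$$

We regard measures on it as measures on $\mathbb T$. Put $\mathcal L_b=\mathrm{sp}\{w^{-b},\dots,w^b\}$.

THEOREM 3.1. *For a measure $\mu$ with infinite support on the ellipse (4), the following are equivalent.*

*1) $\kappa_n<n$ for some $n$.*

*2) For some $b$ there is a nonzero $T\in\mathcal L_b$ with $\int Tq(z)\,d\mu=0$ for all polynomials $q$.*

*3) The measure $\mu$ is the sum of finitely many atoms and $\rho(w)\,d\theta$, where $\rho\not\equiv0$ is meromorphic in $\mathbb C\setminus\{0\}$ and $\rho(c/w)/\rho(w)$ is rational.*

*4) The sequence $\kappa_n$ is bounded.*

*Under 2), $\kappa_n\le b$ for all $n$.*

*Proof.* By Lemmas 2.2 and 2.3, 1) implies 2) with $T=u(z,\bar z)$. Clearly 4) implies 1).

*Proof that 2) implies 4):* By Lemma 2.3, the polynomials (3) with $\deg f\le n-2$ and $\deg g\le n-1$ restrict injectively into $\mathcal L_{n-1}$. Both spaces have dimension $2n-1$, so the restriction is onto. For $n>b$, the functions $Tz^j$ with $0\le j<n-b$ therefore give $n-b$ independent elements of $\mathcal U_n(\mu)$.

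*Proof that 2) implies 3):* Let $a_j=\frac1{2\pi}\int w^{-j}T\,d\mu$. The functions $w^j+c^jw^{-j}$, $j\ge0$, form a basis for the polynomials in $z$. So the orthogonality in 2) is equivalent to

$$a_{-j}=-c^ja_j\qquad(j\in\mathbb Z).\tag{5}$$

The $a_j$ are bounded. Hence $G(w)=\sum a_jw^j$ converges for $c<|w|<1$, and $G(c/w)=-G(w)$.

Put $\tilde T(w)=\overline{T(1/\bar w)}$. The Fourier coefficients of $|T|^2\mu=\tilde T\,T\mu$ are $O(c^{|j|})$ as $j\to-\infty$. Since this measure is real, the same holds as $j\to+\infty$. Thus $|T|^2\mu=F\,d\theta$ with $F$ holomorphic in $c<|w|<1/c$, and $F=\tilde TG$ for $c<|w|<1$.

It follows that $\mu$ is the sum of $\rho\,d\theta$, where $\rho=F/(T\tilde T)$, and atoms at the zeros of $T$. Since the support is infinite, $\rho\not\equiv0$. Moreover $G=T\rho$, so

$$\rho(c/w)=-\frac{T(w)}{T(c/w)}\,\rho(w),\qquad \rho(1/\bar w)=\overline{\rho(w)}.$$

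The first relation continues $\rho$ meromorphically to $c^2<|w|<c^{-1}$. The second continues it to $c^2<|w|<c^{-2}$. Repetition gives 3).

*Proof that 3) implies 2):* Call a function antisymmetric if it changes sign under $w\mapsto c/w$. For at least one of the choices $a(w)=1$ and $a(w)=w$, the rational function

$$T_0(w)=a(w)-a(c/w)\frac{\rho(c/w)}{\rho(w)}$$

is nonzero. The product $T_0\rho$ is antisymmetric. Choose a polynomial $q_0\ne0$ such that $T=q_0(w+c/w)T_0$ is a Laurent polynomial vanishing at the atoms, and $T\rho$ is holomorphic on $c\le|w|\le1$. Then $T\rho$ is still antisymmetric, so its Laurent coefficients satisfy (5). ∎

Thus on an ellipse the storage is either bounded, or no vector at all can be saved.

### 3.2 A convection-diffusion example

Consider the normal operator

$$(Av)_j=v_{j-1}+\xi v_j+cv_{j+1},\qquad 0<c<1,$$

on $\ell^2(\mathbb Z)$, with $\xi$ chosen so that $A$ is invertible. Take $B=A^*A$, which gives the minimal residual method. Let $p_0$ be any nonzero vector supported on $L$ consecutive indices.

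The Fourier transform turns $A$ into multiplication by $w+\xi+c/w$. After a shift, $\mu=\rho\,d\theta$, where

$$\rho=\frac1{2\pi}\,|w+\xi+c/w|^2\,\Big|\sum_j(p_0)_jw^j\Big|^2\quad\text{on }\mathbb T.$$

This is a Laurent polynomial of degree $b$ with $2\le b\le L+1$. For $T=(w-c/w)\rho(c/w)\in\mathcal L_{b+1}$, the product $T\rho$ is antisymmetric. Hence $\kappa_n\le L+2$, and $L+3$ stored vectors suffice to generate all direction vectors.

The low rank condition of [2, Theorem 4.2] fails here for all degrees and ranks. Indeed, if $q\ne0$, then $A^*q(A)-p(A)$ has a symbol with finitely many zeros by Lemma 2.3, so it is injective.

There is also no recursion (1) if $\rho(\sqrt c)\rho(-\sqrt c)\ne0$. Such a recursion would make $h_{0k}=0$ for large $k$, and would give an element $u=X-g(Y)$ of $\mathcal U(\mu)$. The coefficients of $u\rho$ would then satisfy (5). If $j=\deg g\ge2$, its extreme coefficients satisfy $|a_{j+b}|=c^j|a_{-j-b}|\neq0$, contrary to (5). Otherwise $u\in\mathcal L_1$. Antisymmetry makes $u$ vanish at $\pm\sqrt c$, so $u$ is a nonzero multiple of $w-c/w$. Then $\rho(c/w)=\rho(w)$, which is impossible because the two extreme coefficients of $\rho$ have equal modulus.

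## 4 General Jordan curves

### 4.1 A dimension bound

We work in the ring of measurable functions on $\mathbb T$ modulo null sets. By (F2), it contains $\mathcal N$ as a subfield. Put

$$x=\varphi,\qquad y=\bar\varphi,\qquad \hat P=P(x,y)\quad\text{for }P\in\mathbb C[X,Y].$$

DEFINITION 4.1. *A linear space $\mathcal U$ of polynomials of the form (3) is admissible for $\Gamma$ if*

*a) its only element with $f=0$ is zero, and*

*b) there is a measurable function $\nu$, nonzero almost everywhere, such that $\nu\hat u\in H^1$ for all $u\in\mathcal U$.*

If $\Gamma$ is not a circle and $0\ne u\in\mathcal U$, then $\hat u\ne0$ by Lemma 2.3. By b) and (F2), $\hat u$ is then nonzero almost everywhere.

We first treat the case $y\in\mathcal N$, in which $\Omega$ is a Nevanlinna domain in the sense of [6].

LEMMA 4.1. *If $y\in\mathcal N$ and there is an infinite dimensional admissible space, then $\Gamma$ is a circle.*

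*Proof.* Suppose that $\Gamma$ is not a circle. Since $y$ is bounded on $\mathbb T$, we can write $y=a/\Theta$, where $a\in H^\infty$, $\Theta$ is inner, and the two have no common inner factor. Taking any nonzero $u\in\mathcal U$ shows that $\nu=(\nu\hat u)/\hat u\in\mathcal N$. After multiplying $\nu$ by its denominator, we may assume $\nu\in H^\infty$.

Let $u\in\mathcal U$ have degree $n$ in $Y$, with leading coefficient $L(X)$ of degree at most one. Arbitrarily large $n$ occur. The function $G=\Theta^n\hat u$ satisfies

$$G\in L(x)a^n+\Theta H^\infty,\qquad \nu G\in\Theta^nH^1.\tag{6}$$

Let $S$ be the singular factor of $\Theta$. By (F3) and the first relation, $S$ and $G$ have no common inner factor. By the second, $S^n$ divides $\nu$. As $n$ is unbounded, $S$ is constant.

Let $w_0$ be a zero of $\Theta$. For large $n$, (6) forces $G$ to vanish at $w_0$ to order at least two. Since $a(w_0)\neq0$, we get $L(\varphi(w_0))=0$. But $L\circ\varphi$ has at most one zero, and that zero is simple. So $\Theta$ cannot have two distinct zeros. It cannot have a multiple zero either, since the first relation in (6) would then make the zero of $G$ simple.

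After composing $\varphi$ with an automorphism of $\mathbb D$, we therefore have $w\bar\varphi\in H^\infty$. Then $\varphi$ is a polynomial of degree one and $\Gamma$ is a circle, a contradiction. ∎

THEOREM 4.1. *Let $\Gamma$ be a Jordan curve that is neither a circle nor an ellipse. For every admissible space $\mathcal U$ there is a constant $C$ such that*

$$\dim\mathcal U_n\le n/2+C\qquad\text{for all }n.$$

*Proof.* Write $v_n=\dim\mathcal U_n$. We may assume that $\mathcal U$ is infinite dimensional, so $y\notin\mathcal N$ by Lemma 4.1. Fix $0\ne u_1\in\mathcal U$.

A basis of $\mathcal U_n$ is linearly independent over $\mathbb C[X]$. Indeed, the highest power of $X$ in a relation would give a linear relation among the corresponding polynomials $f$, contrary to a).

*Step 1: curves that are not algebraic.* Suppose that $\hat P\ne0$ for every polynomial $P\neq0$. Let $\mathcal M$ be the $\mathbb C[X]$-module generated by $\mathcal U_n$. If $0\ne P\in\mathcal M$ and $YP\in\mathcal M$, then $y=(\nu y\hat P)/(\nu\hat P)\in\mathcal N$, which is false. So the sum $\mathcal M+Y\mathcal M$ is direct. It lies in the polynomials of degree at most $n$ in $Y$, and comparison of ranks gives $2v_n\le n+1$.

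*Step 2: two Riemann surfaces.* From now on, some nonzero polynomial vanishes on $\{(z,\bar z):z\in\Gamma\}$. This set has no isolated points, so the ideal of such polynomials is generated by one squarefree polynomial $Q$. Each irreducible factor $Q_i$ vanishes at infinitely many points of the set, and is therefore proportional to $Q_i^*$. So each factor has the same positive degree in $X$ as in $Y$. We normalize $Q=Q^*$ and put $d=\deg_XQ=\deg_YQ$.

The ring

$$E=\mathbb C(x)[y]\cong\mathbb C(X)[Y]/(Q)$$

is the ring of meromorphic functions on a compact Riemann surface $W$, which has one component for each factor of $Q$. The functions $x$ and $y$ have degree $d$ on $W$ and are nonconstant on every component. The function $\hat u_1$ is not a zero divisor in $E$, so it is invertible there.

The ring $E_0=E\cap\mathcal N$ is an integral domain of finite dimension over $\mathbb C(x)$. It is thus the function field of a connected compact Riemann surface $W_0$. The inclusion $E_0\subset E$ defines a holomorphic map $\pi:W\to W_0$, nonconstant on every component. Its total degree $e=\dim_{E_0}E$ divides $d$. Since $y\notin\mathcal N$, we have $e\ge2$.

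The elements of $E_0$ are also meromorphic functions in $\mathbb D$. For $w\in\mathbb D$, the order of vanishing at $w$ is a valuation of $E_0$ that takes the value $1$ on $x-\varphi(w)$. It is therefore the order at a point $\zeta_w\in W_0$. We call the points $\zeta_w$ *interior*.

For $P\in W$, let $m_P\ge0$ be the order of the pole of $y$ at $P$, and let $e_P$ be the ramification index of $\pi$. For $\zeta\in W_0$ define

$$s(\zeta)=\begin{cases}0,&\zeta\text{ interior},\\ \min_{\pi(P)=\zeta}m_P/e_P,&\text{otherwise}.\end{cases}$$

Let $D=\sum s(\zeta)\,\zeta$, a divisor with rational coefficients, and let $\delta=\deg D$. The $e_P$ sum to $e$ on each fibre, and the $m_P$ sum to $d$ on $W$. Hence $\delta\le d/e$.

*Step 3: counting poles.* Consider the functions

$$k=\frac{x^j\hat u}{\hat u_1}=\frac{x^j\,\nu\hat u}{\nu\hat u_1}\in E_0,\qquad u\in\mathcal U_n,\quad 0\le j\le d-2.\tag{7}$$

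Their poles lie in a fixed finite set, namely the image under $\pi$ of the poles of $x$ and $y$ and the zeros of $\hat u_1$. At an interior point $\zeta_w$, the second expression bounds the pole order by the order of $\nu\hat u_1$ at $w$. At any point $\zeta$, the first expression bounds it by $nm_P/e_P+C$ for every $P$ above $\zeta$.

So there is an effective divisor $Z$, independent of $n$, such that all the functions (7) belong to

$$\mathcal V_n=\{k\in E_0:\ \operatorname{div}k\ge-\lfloor nD\rfloor-Z\}.$$

We enlarge $Z$ so that its degree exceeds twice the genus of $W_0$.

A nonzero polynomial of degree less than $d$ in $X$ is not divisible by $Q$. Together with independence over $\mathbb C[X]$, this shows that the functions (7) span a space of dimension $(d-1)v_n$. Therefore

$$(d-1)v_n\le\dim\mathcal V_n\le\delta n+C.\tag{8}$$

This proves the theorem when $\delta\le(d-1)/2$. That inequality holds if $e\ge3$, since then $d\geq 3$ and $\delta\le d/3$.

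If $e=2$, then

$$d-2\delta=\sum_\zeta\Big(\sum_{\pi(P)=\zeta}m_P-2s(\zeta)\Big)$$

is a sum of nonnegative integers, and we are done unless all of them vanish. In the remaining case,

$$e=2,\qquad\delta=d/2,\qquad m_P=e_P\,s(\pi(P))\quad\text{for all }P\in W.\tag{9}$$

Let $\iota$ be the involution of $W$ that exchanges the two sheets of $\pi$. Its fixed ring is $E_0$. Put $y'=y\circ\iota$. By (9), $y$ and $y'$ have the same pole divisor $\pi^*D$, and no pole lies above an interior point.

*Step 4: no nonconstant polynomial $t$ satisfies $t(y)=t(y')$.* Suppose otherwise. Then $t(y)\in E_0\subset\mathcal N$, and by (9) it has no poles in $\mathbb D$. For some polynomial $q\ne0$, the function $q(x)t(y)$ is integral over $\mathbb C[x]$, and hence bounded in $\mathbb D$. By (F3), $t(y)$ is an $H^\infty$ function divided by an outer function. It is bounded on $\mathbb T$, so it lies in $H^\infty$ by (F2). Its complex conjugate on $\mathbb T$ is a polynomial in $x$, which also lies in $H^\infty$. So $t(y)$ is constant, a contradiction.

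*Step 5: the case $d=2$ of (9) does not occur.* Here $E_0=\mathbb C(x)$ and $\delta=1$. Write $y+y'=\sigma_1(x)$ and $yy'=\sigma_2(x)$. The poles of $\sigma_1$ are bounded by $D$, and $\sigma_2$ has pole divisor exactly $2D$. Up to a factor in $\mathbb C(X)$,

$$Q=Y^2-\sigma_1(X)Y+\sigma_2(X).$$

There are three possibilities.

If $D=\frac12\zeta_1+\frac12\zeta_2$ with $\zeta_1\ne\zeta_2$, then $\sigma_1$ is constant. The polynomial $t(Y)=Y(\sigma_1-Y)$ contradicts Step 4.

If $D$ is the point $x=\infty$, then $Q$ has total degree two. A Jordan curve contained in a conic is a circle or an ellipse, and these are excluded.

If $D$ is a finite point, translate $\Gamma$ so that it is $x=0$. Then $Q$ is a constant multiple of $X^2(Y^2-\sigma_1Y+\sigma_2)$. So its only monomial containing $Y^2$ is $X^2Y^2$, and $Q(0,Y)$ is constant. Since $Q=Q^*$, the same holds with $X$ and $Y$ exchanged. Thus $Q$ is a polynomial in $XY$, and $|z|$ is constant on the connected set $\Gamma$. This is excluded too.

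*Step 6: the case $d\ge4$ of (9).* Here (8) is not sufficient. We improve it by finding $n-C$ independent linear conditions on most of the functions (7). The differential

$$\omega=\frac{\hat u_1\,dy}{Q_X(x,y)},\qquad Q_X=\frac{\partial Q}{\partial X},$$

is meromorphic and nonzero on each component of $W$. For $h\in\mathcal H_n=\mathrm{sp}\{Y^{-j}:j_0\le j\le n\}$, define a functional on $\mathcal V_n$ by

$$\lambda_h(k)=\sum_{y(P)=\infty}\operatorname{Res}_P\big(h(y)\,k\,\omega\big)=\sum_{\zeta\in\operatorname{supp}D}\operatorname{Res}_\zeta(k\,\eta_h).$$

Here $\eta_h$ is the trace of $h(y)\omega$ under $\pi$, so that

$$\pi^*\eta_h=h(y)\omega+h(y')\iota^*\omega.$$

We fix $j_0$, independently of $n$, so large that $\eta_h$ always vanishes to order at least $Z(\zeta)$ at each $\zeta\in\operatorname{supp}D$.

Let $F$ be a polynomial of degree at most $d-2$ in $X$. For generic $Y$, Lagrange interpolation at the $d$ roots $X_i$ of $Q(\cdot,Y)$ gives

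$$\sum_{i=1}^d\frac{F(X_i,Y)}{Q_X(X_i,Y)}=0 .$$

So the trace of $h(y)(\hat F/\hat u_1)\omega$ under the map $y$ is zero, and $\lambda_h(\hat F/\hat u_1)=0$. Thus every $\lambda_h$ annihilates the functions (7) with $j\le d-3$. These span a space of dimension $(d-2)v_n$.

We claim that the kernel of $h\mapsto\lambda_h$ has dimension bounded independently of $n$. Granting this,

$$(d-2)v_n\le\dim\mathcal V_n-n+C\le\frac{d-2}{2}\,n+C,$$

which finishes the proof.

To prove the claim, let $\lambda_h=0$. By the Riemann–Roch theorem and the choice of $Z$, the Laurent coefficients of $k\in\mathcal V_n$ of orders

$$-\lfloor ns(\zeta)\rfloor-Z(\zeta),\ \dots,\ -Z(\zeta)-1$$

can be prescribed independently at all $\zeta\in\operatorname{supp}D$. By the choice of $j_0$, no other coefficients contribute to $\lambda_h(k)$. Hence $\eta_h$ vanishes to order at least $\lfloor ns(\zeta)\rfloor$ at each such $\zeta$. Pull back to $W$, divide by $\omega$, and use (9). With $R=-\iota^*\omega/\omega$, we obtain

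$$h(y)-R\,h(y')=O\big(y^{-n+C_1}\big)\quad\text{at every pole of }y,\tag{10}$$

where the integer $C_1\geq0$ does not depend on $n$ or $h$.

At a pole $P$ of $y$, let $\varepsilon_P\in\mathbb C\setminus\{0\}$ be the value of $y'/y$. If all the $\varepsilon_P$ are roots of unity, choose $M\ge1$ with $\varepsilon_P^M=1$ for all $P$. Otherwise put $M=1$.

Suppose that the kernel contains $h_1$ and $h_2$ whose leading terms at infinity are $Y^{-j_1}$ and $Y^{-j_2}$, with

$$j_1<j_2\le n-C_1-M-1.$$

Put $a=j_2-j_1$ and $r=h_1/h_2=Y^a(1+O(1/Y))$. Dividing (10) by $h_i(y)$ and eliminating $R$ gives

$$r(y')/r(y)=1+O(y^{-M-1})\quad\text{at every pole of }y.$$

In particular $\varepsilon_P^a=1$ for all $P$, and so $\varepsilon_P^M=1$ for all $P$.

Near infinity define $T(Y)=Y^M(r(Y)/Y^a)^{M/a}$, using the principal branch. At each pole of $y$, the quotient $T(y')/T(y)$ tends to $1$, and its $a$th power is $1+O(y^{-M-1})$. So the quotient itself is $1+O(y^{-M-1})$, and $T(y')-T(y)=O(1/y)$.

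Let $t$ be the polynomial part of $T$, which has degree $M$. The function $t(y')-t(y)$ vanishes at all poles of $y$ and is holomorphic elsewhere on $W$. Each component of $W$ contains a pole of $y$, so this function is identically zero. This contradicts Step 4.

Thus at most one leading exponent $j\le n-C_1-M-1$ occurs in the kernel. The dimension of the kernel equals the number of its leading exponents, so it is at most $C_1+M+2$. ∎

### 4.2 The lower bound on storage

THEOREM 4.2. *Let $\mu$ have infinite support, all but finitely many points of which lie on a Jordan curve $\Gamma$. There is a multiple recursion with bounded storage in each of the following cases.*

*1) All but finitely many points of the support lie on one line or circle.*

*2) After a substitution $z\mapsto\alpha z+\beta$, the measure $\mu$ is the sum of finitely many atoms and a measure $\rho\,d\theta$ on the ellipse (4), where $\rho$ is meromorphic in $\mathbb C\setminus\{0\}$ and $\rho(c/w)/\rho(w)$ is rational.*

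*In every other case there is a constant $C=C(\mu)$ such that $\kappa_n\ge n/2-C$ for all $n$. Every multiple recursion then stores at least $n/2-C$ vectors at step $n$, and the direction vectors satisfy no recursion (2).*

*Proof.* By Lemma 2.2 we may discard the atoms off $\Gamma$. In cases 1) and 2), $\kappa_n$ is bounded by Section 2.2 and Theorem 3.1, and Lemma 2.1 supplies the recursion.

Assume that neither case holds. Then $\Gamma$ is not a circle. If it is an ellipse, Theorem 3.1 gives $\kappa_n=n$. If $\mathcal U(\mu)=0$, then again $\kappa_n=n$. It remains to show that a nonzero $\mathcal U(\mu)$ is admissible, since Theorem 4.1 and Lemma 2.2 then give the bound.

Condition a) is part of Lemma 2.2. Transfer $\mu$ to $\mathbb T$ by $\varphi$, and let $\nu\,d\theta$ be its absolutely continuous part. For $u\in\mathcal U(\mu)$, the measure $\hat u\mu$ annihilates all polynomials in $\varphi$. By (F1) it annihilates every $w^j$ with $j\ge0$. By (F2),

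$$\hat u\mu=\nu\hat u\,d\theta,\qquad\nu\hat u\in H^1.$$

If $u\ne0$ and $\nu\hat u=0$, then $u(z,\bar z)$ vanishes on the support of $\mu$, and Lemma 2.3 puts us in case 1). So $\nu\hat u$ is a nonzero element of $H^1$, and $\nu\neq0$ almost everywhere. This is condition b). The statements about recursions follow from Lemma 2.1. ∎

Theorem 4.1 also applies to a spectrum that fills a domain uniformly. The passage to the boundary in the next lemma is a form of Havin's lemma, whose use for recursions of the form (1) goes back to [1, 16, 18].

LEMMA 4.2. *Let $\mu$ be area measure on $\Omega$, and let $v$ have the form (3). Then $\partial v/\partial Y\in\mathcal U(\mu)$ if and only if $\hat v\in H^\infty$.*

*Proof.* Put $u=\partial v/\partial Y$ and $\Psi=v(\varphi,\bar\varphi)$. The function $\Psi$ is continuous on $\overline{\mathbb D}$, and $\bar\partial\Psi=u(\varphi,\bar\varphi)\overline{\varphi'}$ is square integrable in $\mathbb D$.

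The map $q\mapsto(q\circ\varphi)\varphi'$ is an isometry between the spaces of square integrable holomorphic functions on $\Omega$ and on $\mathbb D$. Polynomials are dense in both by (F1). So $u\in\mathcal U(\mu)$ exactly when the area integral of $w^j\bar\partial\Psi$ over $\mathbb D$ vanishes for all $j\ge0$.

Apply Green's formula on $|w|\le r$ and let $r\to1$. This shows that the integral equals $\frac1{2i}\oint_{\mathbb T}\Psi w^j\,dw$. These numbers all vanish exactly when $\hat v$ has no Fourier coefficients of negative index. ∎

THEOREM 4.3. *Let $\mu$ be area measure on the interior of a Jordan curve that is neither a circle nor an ellipse. Then $\kappa_n\ge n/2-C$ for all $n$, with $C$ depending on the curve.*

*Proof.* Integrate the elements of $\mathcal U(\mu)$ in $Y$, starting from $Y=0$. By Lemmas 2.2 and 4.2, the result is an admissible space with $\nu=1$. Integration is injective and raises the degree in $Y$ by one. Theorem 4.1 now gives $n-\kappa_n\le(n+1)/2+C$. ∎

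For a disc or an ellipse, the orthogonal polynomials for area measure are powers or Chebyshev polynomials of the second kind in a linear function of $z$. They satisfy a three-term recursion (see [18]), so both exceptions are necessary.

### 4.3 The constant 1/2 is attained

Fix $0<\tau<1$ and let $\varphi(w)=\sqrt{1+\tau w}=\sum_i\varphi_iw^i$. Then $\Gamma$ is the right-hand oval of the Cassini curve $|z^2-1|=\tau$.

THEOREM 4.4. *For the image of $d\theta$ on this oval, $\kappa_n=\lfloor n/2\rfloor$ for all $n$. For area measure on its interior, $\kappa_n=\lceil n/2\rceil$ for all $n$.*

*Proof.* Let $t(Y)=(Y^2-1)/\tau$, so that $t(y)=1/w$ on $\mathbb T$. For $j\ge0$ put

$$u_j=X\,t(Y)^j-\sum_{i=0}^j\varphi_i\,t(Y)^{j-i}.$$

This polynomial has degree $2j$ in $Y$. The function

$$\hat u_j=w^{-j}\Big(\varphi(w)-\sum_{i=0}^j\varphi_iw^i\Big)$$

is holomorphic on $\overline{\mathbb D}$ and vanishes at $0$. So $u_j\in\mathcal U(\mu)$ for the first measure, which gives $\dim\mathcal U_n(\mu)\ge\lceil n/2\rceil$. For area measure, Lemma 4.2 gives $\partial u_j/\partial Y\in\mathcal U(\mu)$, and hence $\dim\mathcal U_n(\mu)\ge\lfloor n/2\rfloor$.

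For the reverse inequalities, note that the $u_j$ span an infinite dimensional admissible space. The map $\varphi$ is not a Möbius transformation, so $\Gamma$ is not a circle. Thus $y\notin\mathcal N$ by Lemma 4.1, whereas $y^2=1+\tau/w\in\mathcal N$.

Suppose that $v$ has the form (3) and $\hat v\in\mathcal N$. Write $v=v_0+Yv_1$ with $v_0$ and $v_1$ even in $Y$. Then $\hat v_0,\hat v_1\in\mathcal N$, so $\hat v_1=0$. By Lemma 2.3, $v_1=0$.

For the first measure, every $u\in\mathcal U(\mu)$ has $\hat u\in H^1$ by (F1) and (F2), so its polynomial $f$ is even. For area measure, Lemma 4.2 applied to a primitive of $u$ shows that $f$ is odd. Since $f$ determines $u$, both dimension bounds are equalities. ∎

### 4.4 Sequences of matrices

COROLLARY 4.1. *Let $A_N$ be $B_N$-normal matrices with uniformly bounded spectra. Suppose that the spectral measures of given starting vectors converge weakly to a measure $\mu$ with infinite support. For every $n$ there is a $k(n)>n$ such that, for all sufficiently large $N$, every multiple recursion for $A_N$ that produces $p_0,\dots,p_{k(n)}$ stores at least $\kappa_n(\mu)+1$ vectors at step $n$.*

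*Proof.* Choose $k(n)$ so that the columns $n\le k<k(n)$ of the block $(h_{jk})_{j<n\le k}$ already have rank $\kappa_n(\mu)$. With positive leading coefficients for the $p_j$, each entry depends continuously on finitely many moments of the measure. The corresponding block for $A_N$ therefore exists and has at least this rank when $N$ is large. The first paragraph of the proof of Lemma 2.1 applies to these columns. ∎

## 5 Conclusion

For normal operators with spectrum on a Jordan curve, restricting attention to a single starting vector adds exactly one family to the lines and circles of [2], up to finitely many atoms. It consists of the weights on ellipses described in Theorem 3.1. For every other measure with infinite support on the curve, a multiple recursion must store at least half as many vectors as the Arnoldi process, up to an additive constant. A Cassini oval shows that half can suffice. In particular, a minimal storage that grows like $\log n$ or $\sqrt n$ never occurs.

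Several questions remain. Our results concern exact orthogonality, and the upper bounds do not address the stable computation of the coefficients. We have no estimate for $k(n)$ in Corollary 4.1. We do not know which limits of $\kappa_n/n$ between $1/2$ and $1$ are possible, or whether the gap between bounded and linear storage persists for all compactly supported measures in the plane.
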